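# A Short Convergence Proof for Greedy Distributed Multi-Commodity Flow

Claude

*Autonomous unpublished manuscript*

**Abstract**

Awerbuch and Khandekar showed that uncoordinated agents, each greedily rerouting one commodity under speed limits, quickly bring the maximum edge load close to its minimum. We give a short, self-contained proof of their theorem, for their algorithm and their parameters.

As in their analysis, rounds are synchronous and the agents share one scale parameter. Suppose that the network has $m$ edges, allowed paths have at most $H$ edges, and the initial routing meets all demands with load $\rho$ times the optimum. We prove that the load is within $1+\epsilon$ of the optimum after $O(H\epsilon^{-5}\log^4 m\,\log(m/\epsilon)\log 2\rho)$ rounds, and stays there. For their initial routing, $\log 2\rho=O(\log m)$.

The proof rests on one observation: measured in suitable units, the flow of a commodity never decreases. It also shows that the downward speed limit need not be stricter than the upward one.

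## 1 Introduction

This paper gives a simple explanation of why greedy concurrent rerouting converges. The algorithm and the convergence theorem are due to Awerbuch and Khandekar [AK07, AK09]. Our contribution is the proof.

### 1.1 Stateless rerouting

A stateless agent has no round counter and no special starting point. It looks at the present loads and improves its present routing. Two mechanisms govern its moves.

**Routing metric.** Edge costs grow exponentially with load. An agent shifts traffic to a path only if that path beats the agent's average cost by a fixed margin.

**Flow control.** Agents that all rushed to the same cheap edge would make it expensive. So in one round an agent may enlarge its flow on an edge only slightly, and may reroute only a small fraction of its demand.

These rules make an exponential potential decrease. The difficulty is to show that it decreases quickly. Flows and costs move in both directions, so it seems that a useful path could be blocked by its speed limits again and again. We show that this cannot happen to an agent that reroutes less than half of its demand. An agent that reroutes more has already earned its share of the potential drop.

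**Organization.** Sec. 2 fixes the model, Sec. 3 gives the results, and Sec. 4 compares them with earlier work. Sec. 5 describes the algorithm and Sec. 6 its parameters. The proofs are completed in the Appendix, where Lemma B.1 is the main step.

## 2 Statement of the problem

**Computing model.** We use the billboard model of [AK07], with one agent per commodity. In round $t=0,1,\dots$, all agents read the total flow on every edge and then update their own flows simultaneously.

**Multi-commodity flow.** A directed graph has $n$ vertices, none isolated, and $m\ge2$ edges with capacities $c(e)>0$. There are $k\le n^2$ commodities, so $\log k=O(\log m)$. Commodity $i$ has a demand $d_i>0$ and a nonempty set $\mathcal P_i$ of allowed simple paths from its source to its (distinct) sink. Each allowed path has at most $H$ edges.

A *routing* $f$ gives each commodity an edge vector $f_i$ that is a convex combination of the vectors $d_i\mathbf 1_A$, $A\in\mathcal P_i$. Its edge loads and maximum load are
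$$\ell(e)=\frac1{c(e)}\sum_i f_i(e),\qquad |f|=\max_e\ell(e).$$
Let $g$ be a routing with the least maximum load, and put $\mathrm{OPT}=|g|$.

**Notation 2.1** The routing at the start of round $t$ is $f^t$, its loads are $\ell^t$, and $\rho=|f^0|/\mathrm{OPT}$. For edge costs $w$, we write $w(A)=\sum_{e\in A}w(e)$ and $w\cdot f_i=\sum_e w(e)f_i(e)$. Following [AK07], $\mathrm P=n^H$, so $\log \mathrm P=H\log n$.

## 3 Results and techniques

The algorithm (Fig. 2) has a profit margin $\alpha$, an upward speed $\beta$ and a downward speed $\eta$. We allow any values with
$$0<\alpha\le\epsilon\le\frac1{10},\qquad 0<\eta\le\beta\le\frac{\alpha\epsilon}{8\ln m}.\tag{1}$$
These include the values of [AK07], with logarithms either natural or binary:
$$\alpha=\frac{\epsilon}{4\log m},\qquad\beta=\frac{\alpha\epsilon}{8\log m},\qquad\eta=\frac{\beta}{4H}.\tag{2}$$

**Theorem 3.1** Assume (1). Start the algorithm from any routing, with any value of the scale $\mu$ shared by the agents. Then $|f^t|\le(1+10\epsilon)\,\mathrm{OPT}$ for all $t\ge\tau$, where
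$$\tau=O\left(\Big(\frac1\eta+\frac H\beta\log\frac k\beta\Big)\cdot\frac{\log m}{\alpha\epsilon^2}\cdot\log2\rho\right).$$

Substituting (2) gives the main theorem of [AK07], which is Theorem 3.1 there.

**Corollary 3.2** Run with the parameters (2), and with $\epsilon/10$ in place of $\epsilon$, the algorithm reaches and keeps a $1+\epsilon$ approximation within
$$O\big(H\,\epsilon^{-5}\log^4m\,\log(m/\epsilon)\,\log2\rho\big)$$
rounds. If $\rho\le m^{O(1)}$, this is $O(\log \mathrm P\cdot\log^{O(1)}m\cdot\epsilon^{-O(1)})$. The same bounds hold for every $\eta$ between $\beta/(4H)$ and $\beta$.

These hypotheses ask no more than the original proof does:

- That proof also rescales $\epsilon$, since its Theorem C.2 gives $1+2\epsilon$.
- It starts each commodity on the routing that would be best if it were alone (its Lemma C.6), which gives $\rho\le k$. For general starts, dependence on $\rho$ is unavoidable, because $|f^t|\ge(1-\eta)^t|f^0|$.
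- It also uses one value of $\mu$ for all agents. In Sec. C.2 we show how $\mu$ can instead be computed from the current loads, with nothing stored.

**Techniques.** An agent withdraws traffic by multiplying its whole flow by a scalar. Fix a window of rounds, and let $\theta_t$ be the product of these scalars so far. Then $f_i^t/\theta_t$ is nondecreasing on every edge.

If $\theta_t$ falls below $1/2$, the agent has rerouted half of its traffic at a profit. Otherwise $f_i^t/\theta_t$ is bounded as well as monotone, so each edge reaches its speed limit only a few times. Every path is then unblocked in some round in which the agent could have moved more traffic to it and chose not to.

Both cases give the same inequality (Lemma B.1). Summed over the commodities, it says that the potential drops unless the load is nearly optimal.

## 4 Existing results

**The original proof.** We know of no proof of this theorem other than that of Awerbuch and Khandekar. Fig. 1 compares the two arguments. The comparison and all numbering refer to the draft [AK07]. Of the journal version [AK09] we have seen only the abstract, which also presents the asymmetry of the speed limits as a requirement.

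| | [AK07] | This paper |
|---|---|---|
| Optimality criterion | aggregate equilibrium | direct comparison with $g$ |
| Variation tracked | three kinds of mileage | one $\ell_1$ norm |
| Commodities | four classes | one inequality for all |
| Comparison path | anchor, from an existence theorem | any path |
| Downward speed | $\beta/(4H)$ | anything from $\beta/(4H)$ to $\beta$ |
| Rounds per phase | $O(H\epsilon^{-7}\log^7m\log k)$ | $O(H\epsilon^{-5}\log^4m\log(m/\epsilon))$ |

Figure 1: Two analyses of the same algorithm.

We keep three ideas from [AK07]: the profit margin survives concurrent moves, changes in cost can be charged to the potential, and an edge cannot be saturated too often. Everything we use is proved below.

**Other stateless algorithms.** Stateless algorithms are known for bipartite load balancing [AAK08], positive linear programs [AK08] and fair packing [MSZ16]. The analysis in [AK08] shows that a long, nearly stationary interval implies near-optimality. Our Lemma B.2 follows that pattern. Allen-Zhu and Orecchia [AO15] give a simple analysis of a different algorithm, for packing and covering programs, which uses a global clock.

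**Algorithms with state.** Counting the multiplicative increases of a bounded monotone variable is standard when the algorithm may start near zero [LN93, You01, AKR07]. Dividing by $\theta_t$ makes this count available without such a start. Exponential potentials with a scale tied to the current load appear in [PST91].

## 5 Description of the algorithm

### 5.1 One round

> 1. If $\mu\notin[\epsilon|f|/2,\ \epsilon|f|]$, set $\mu\leftarrow\epsilon|f|/2$.
> 2. Give each edge the cost $w(e)=m^{\ell(e)/\mu}/c(e)$ and the offset $b(e)=\frac{\mu\,c(e)}{k}\log_m(1+\frac\alpha8)$. Both stay fixed during the round.
> 3. Set the budgets $\Delta^-\leftarrow\eta d_i$ and $\Delta^+(e)\leftarrow(1+\beta)\max\{f_i(e),b(e)\}-f_i(e)$.
> 4. While $\Delta^->0$, and some $A\in\mathcal P_i$ has $\min_{e\in A}\Delta^+(e)>0$ and $(1+\alpha)d_i\,w(A)<w\cdot f_i$:
>    - take the cheapest such $A$, and let $\delta=\min\{\Delta^-,\ \min_{e\in A}\Delta^+(e)\}$;
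>    - set $f_i\leftarrow(1-\delta/d_i)f_i+\delta\mathbf 1_A$;
>    - subtract $\delta$ from $\Delta^-$ and from $\Delta^+(e)$ for all $e\in A$.

Figure 2: One round of the Awerbuch–Khandekar algorithm for commodity $i$.

This restates Figures 2–5 of [AK07], with two changes of notation. We drop a factor $\ln m/\mu$ common to all costs. We also write $\Delta^-$ for the sum of the downward capacities on the edges leaving the source, since the loop consults only that sum.

Each iteration exhausts a budget, so a round has at most $m+1$ iterations. We write $\mu_t,w^t,b^t$ for the values set in lines 1–2 of round $t$.

### 5.2 The four rules

The analysis uses the pseudo-code only through the next lemma, which is proved in Sec. A.1.

**Lemma 5.1** For each commodity $i$ and round $t$, there are a number $a=a_i^t\in[0,\eta]$ and a vector $u=u_i^t\ge0$ with
$$f_i^{t+1}=(1-a)f_i^t+u,$$
and the following rules hold.

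- **Profit:** $(1+\alpha)\,w^t\cdot u\le a\,w^t\cdot f_i^t$.
- **Speed:** $f_i^{t+1}(e)\le(1+\beta)\max\{f_i^t(e),b^t(e)\}$ for every edge $e$.
- **Stopping:** for every $B\in\mathcal P_i$, at least one of the following is true:
  - (a) $1-a\le\exp(-\eta)$;
  - (b) $f_i^{t+1}(e)\ge(1-a)(1+\beta)\max\{f_i^t(e),b^t(e)\}$ for some $e\in B$;
  - (c) $w^t\cdot f_i^{t+1}\le(1+\alpha)d_i\,w^t(B)$.
- **Scale:** $\epsilon|f^t|/2\le\mu_t\le\epsilon|f^t|$. If $\mu_{t+1}>\mu_t$, then $\mu_{t+1}=\epsilon|f^{t+1}|/2$. If $\mu_{t+1}<\mu_t$, then $\mu_{t+1}\le\frac23\mu_t$.

## 6 The role of the parameters

Define the edge weights and the potential by
$$\lambda_t=\frac{\ln m}{\mu_t},\qquad x^t(e)=\exp(\lambda_t\ell^t(e))=c(e)\,w^t(e),\qquad\Phi_t=\sum_ex^t(e).$$

**The speeds are small enough.** By Scale and (1), $\beta\lambda_t|f^t|\le2\beta\ln m/\epsilon\le\alpha/4$. Also $\lambda_tk\,b^t(e)/c(e)=\ln(1+\alpha/8)\le\alpha/8$. In one round, the load of $e$ falls by at most $\eta|f^t|\le\beta|f^t|$. By Speed, it rises by at most $\beta|f^t|+(1+\beta)k\,b^t(e)/c(e)$. Hence
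$$\lambda_t\,|\ell^{t+1}(e)-\ell^t(e)|\le\alpha/2.\tag{3}$$

**The offset is large enough.** Since $\mu_t\ge\epsilon|f^t|/2$ and $\ln(1+\alpha/8)\ge\alpha/9$,
$$b^t(e)\ge\frac{\alpha\epsilon}{18k\ln m}\,c(e)|f^t|\ge\frac{4\beta}{9k}\,c(e)|f^t|.\tag{4}$$

## Summary and open problems

Proportional withdrawal makes each commodity's flow monotone up to a scalar. This gives a short proof of the Awerbuch–Khandekar theorem, with smaller exponents and a wider range of speed limits.

The factor $H$ enters Theorem 3.1 at one point, where we add up the saturations of the edges of a path. We do not settle whether it can be avoided, a question raised in [AK07]. Nor do we treat drifting clocks, an extension mentioned there without proof.

# Appendix: Proofs

## A Basic properties

### A.1 Checking the rules

*Proof of Lemma 5.1.* Scale is immediate from line 1.

Throughout the loop, write the current flow as $(1-a)f_i^t+u$, starting from $(a,u)=(0,0)$. An iteration replaces $(a,u)$ by the convex combination
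$$(1-\delta/d_i)\,(a,u)+(\delta/d_i)\,(1,d_i\mathbf 1_A).$$
Profit is a linear inequality in $(a,u)$, and it holds initially. While it holds, the current flow costs at most $w^t\cdot f_i^t$, so the loop test shows that $(1,d_i\mathbf 1_A)$ satisfies it too. Hence Profit is preserved.

At the end, $1-a=\prod(1-\delta/d_i)$ over all iterations, and $\sum\delta\le\eta d_i$. So $a\le\eta$, and (a) holds if $\Delta^-$ is exhausted.

Let $p(e)$ be the total amount pushed on $e$. Then $(1-a)p\le u\le p$, and
$$f_i^t(e)+p(e)\le(1+\beta)\max\{f_i^t(e),b^t(e)\},$$
with equality if $\Delta^+(e)$ is exhausted. This gives Speed, and it gives (b) if some budget on $B$ is exhausted. If neither $\Delta^-$ nor a budget on $B$ is exhausted, then $B$ failed the final cost test, which is (c). □

### A.2 The potential pays for all movement

Let $M_i^t=a_i^t\,w^t\cdot f_i^t$ be the cost of the traffic that commodity $i$ withdraws in round $t$, and let $M^t=\sum_iM_i^t$.

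**Lemma A.1** In every round, $\sum_e\exp(\lambda_t\ell^{t+1}(e))\le\Phi_t$. If $\mu_{t+1}\ge\mu_t$, then also
$$\lambda_tM^t\le\frac4\alpha(\Phi_t-\Phi_{t+1}),\qquad\|x^{t+1}-x^t\|_1\le\frac{12}\alpha(\Phi_t-\Phi_{t+1}).$$

*Proof.* Put $y=\lambda_t(\ell^{t+1}-\ell^t)$ and $\hat x(e)=x^t(e)\exp(y(e))$. The withdrawn traffic costs $M^t$. By Profit, the added traffic costs at most $M^t/(1+\alpha)$. Therefore
$$\sum_ex^t(e)y(e)\le-\frac{\alpha}{1+\alpha}\lambda_tM^t,\qquad\sum_ex^t(e)|y(e)|\le2\lambda_tM^t.$$
By (3), $|y(e)|\le\alpha/2\le1/20$. In this range, $\exp(y)-1\le y+0.3\alpha|y|$ and $|\exp(y)-1|\le1.5|y|$. So
$$\Phi_t-\sum_e\hat x(e)\ge\Big(\frac1{1.1}-0.6\Big)\alpha\lambda_tM^t\ge\frac\alpha4\lambda_tM^t,\qquad\|\hat x-x^t\|_1\le3\lambda_tM^t.$$
This proves the first claim, and it proves the other two with $\hat x$ in place of $x^{t+1}$. If $\mu_{t+1}\ge\mu_t$, then $x^{t+1}\le\hat x$ on every edge. Passing from $\hat x$ to $x^{t+1}$ therefore lowers the potential by exactly $\|x^{t+1}-\hat x\|_1$, which preserves both inequalities. □

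### A.3 Phases

A *phase* is a maximal interval of times on which $\mu_t$ is nondecreasing. We use the soft maximum
$$S(\ell,\mu)=\mu\log_m\Big(\frac1m\sum_em^{\ell(e)/\mu}\Big),\qquad\max_e\ell(e)-\mu\le S(\ell,\mu)\le\max_e\ell(e).\tag{5}$$
It is convex in $\ell$. It is nonincreasing in $\mu$, because $m^S$ is the power mean of order $1/\mu$ of the numbers $m^{\ell(e)}$.

**Lemma A.2** There are at most $1+\log_{4/3}2\rho$ phases. Moreover, $|f^t|\le(1+4\epsilon)|f^s|$ for all $s\le t$.

*Proof.* By Lemma A.1, rerouting does not increase $S$. Neither does raising $\mu$. So for $s\le t$ in one phase, (5) gives
$$|f^{t+1}|\le|f^s|+\mu_t.\tag{6}$$
If $\mu$ rises at time $t+1$, then Scale and (6) give $\mu_{t+1}=\epsilon|f^{t+1}|/2\le\mu_s+\mu_{t+1}/20$. Hence $\mu\le\frac{20}{19}\mu_s$ until the phase ends. The next phase begins with $\mu\le q\mu_s$, where $q=\frac23\cdot\frac{20}{19}<\frac34$.

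Since $\mu_0\le\epsilon\rho\,\mathrm{OPT}$ and always $\mu_t\ge\epsilon\,\mathrm{OPT}/2$, the bound on the number of phases follows. Applying (6) phase by phase, the maximum load after time $s$ exceeds $|f^s|$ by at most
$$\tfrac{20}{19}\,\mu_s(1+q+q^2+\cdots)\le4\mu_s\le4\epsilon|f^s|.\qquad\square$$

## B Potential drop over a window

A *window* is a run of times $s,\dots,s+T$ inside one phase, where
$$T=\Big\lceil\frac1\eta+H\log_{1+\beta}\frac{7k}\beta\Big\rceil.$$
Fix a window, and put $L=|f^s|$ and $M_i=\sum_{t=s}^{s+T-1}M_i^t$. Let $w^-(e)$ and $w^+(e)$ be the least and the greatest cost of $e$ in the window.

### B.1 One commodity

**Lemma B.1** For every commodity $i$ and every path $B\in\mathcal P_i$,
$$w^-\cdot f_i^s\le(1+\alpha)\,d_i\,w^+(B)+2M_i.$$

*Proof.* Put $R=w^-\cdot f_i^s$, $\ \theta_t=\prod_{r=s}^{t-1}(1-a_i^r)$ and $\theta=\theta_{s+T}$. Since $f_i^{t+1}\ge(1-a_i^t)f_i^t$, the vector
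$$z^t=f_i^t/\theta_t$$
is nondecreasing in $t$. In particular $f_i^t\ge\theta_tf_i^s$, and so
$$M_i\ge\sum_{t=s}^{s+T-1}a_i^t\theta_tR=(1-\theta)R.\tag{7}$$
If $\theta\le1/2$, then $R\le2M_i$ and we are done. Assume $\theta>1/2$, and count the rounds of each type in the Stopping rule for $B$.

*Type (a).* Such a round multiplies $\theta_t$ by at most $\exp(-\eta)$. So there are fewer than $1/\eta$ of them.

*Type (b).* Within a phase, $b^t\ge b^s$. A round in which (b) holds at the edge $e$ therefore gives
$$z^{t+1}(e)\ge(1+\beta)\max\{z^t(e),b^s(e)\}.$$
After $j\ge1$ such rounds, $z(e)\ge(1+\beta)^jb^s(e)$. On the other hand, $z^t(e)\le2c(e)|f^t|\le3c(e)L$ by Lemma A.2. With (4), this gives $(1+\beta)^j\le7k/\beta$. Since $B$ has at most $H$ edges, there are at most $H\log_{1+\beta}(7k/\beta)$ rounds of type (b).

The two counts total less than $T$, so (c) holds in some round $t$ with $s\le t<s+T$. For that round,
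$$\theta R\le w^t\cdot f_i^{t+1}\le(1+\alpha)\,d_i\,w^+(B).$$
Adding $(1-\theta)R\le M_i$ from (7) completes the proof. □

### B.2 All commodities

**Lemma B.2** If $L>(1+4\epsilon)\mathrm{OPT}$, then $\Phi_{s+T}\le(1-\alpha\epsilon/26)\,\Phi_s$.

*Proof.* Put $D=\Phi_s-\Phi_{s+T}$ and $V=\sum_ec(e)(w^+(e)-w^-(e))$. The range of a sequence is at most its total variation, so $V\le\sum_t\|x^{t+1}-x^t\|_1$. By Scale and Lemma A.2, $1/\lambda_t\le\epsilon(1+4\epsilon)L/\ln2\le L/4$. Summing Lemma A.1 over the window now gives
$$V\le12D/\alpha,\qquad\sum_iM_i\le LD/\alpha.$$

The convex function $S(\cdot,\mu_s)$ vanishes at $0$ and has gradient $x^s/\Phi_s$ at $\ell^s$. Hence $\ell^s\cdot x^s/\Phi_s\ge S(\ell^s,\mu_s)\ge(1-\epsilon)L$, by (5). All loads $\ell^s(e)$ are at most $L$, so
$$\sum_iw^-\cdot f_i^s\ge\ell^s\cdot x^s-LV\ge(1-\epsilon)L\Phi_s-LV.$$

All loads of $g$ are at most $\mathrm{OPT}$, and $(1+\alpha)\mathrm{OPT}\le\frac{1+\epsilon}{1+4\epsilon}L\le(1-2\epsilon)L$. So
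$$(1+\alpha)\sum_iw^+\cdot g_i\le(1-2\epsilon)L\,(\Phi_s+V).$$

Apply Lemma B.1 to the path of $\mathcal P_i$ that is cheapest under $w^+$, for which $d_iw^+(B)\le w^+\cdot g_i$. Summing over $i$ and dividing by $L$,
$$(1-\epsilon)\Phi_s-V\le(1-2\epsilon)(\Phi_s+V)+2D/\alpha.$$
Thus $\epsilon\Phi_s\le2V+2D/\alpha\le26D/\alpha$. □

## C Final bounds

### C.1 Convergence time

*Proof of Theorem 3.1.* By Scale, $m^{1/\epsilon}\le\Phi_t\le m^{1+2/\epsilon}$ at all times. While the load exceeds $(1+4\epsilon)\mathrm{OPT}$, Lemma B.2 therefore allows at most
$$N=\frac{26}{\alpha\epsilon}\Big(1+\frac1\epsilon\Big)\ln m$$
back-to-back windows in a phase, and hence at most $(N+1)T$ rounds. By the first part of Lemma A.2, the load is at most $(1+4\epsilon)\mathrm{OPT}$ at some time no later than
$$\tau=(N+1)\,T\,(1+\log_{4/3}2\rho).$$
By the second part, from then on it is at most $(1+4\epsilon)^2\mathrm{OPT}\le(1+10\epsilon)\mathrm{OPT}$. □

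### C.2 A scale that needs no memory

The proof of the main theorem is now complete. Line 1 of Fig. 2 carries $\mu$ from one round to the next, and the following variant avoids even that.

**Corollary C.1** Theorem 3.1 remains true if line 1 sets $\mu$ to the least integer power of $3/2$ with $\sum_em^{\ell(e)/\mu}\le m^{2/\epsilon}$.

*Proof.* Such a power exists, since the sum decreases from $\infty$ to $m$ as $\mu$ grows. Only Scale needs checking.

The defining inequality gives $|f|/\mu\le2/\epsilon$. Minimality gives $1+\frac32|f|/\mu>2/\epsilon$, so $|f|/\mu\ge1/\epsilon$. These two bounds are the only part of Scale used in Lemma A.1. That lemma then shows that $\mu_t$ still satisfies the defining inequality at time $t+1$. So $\mu$ never rises, and any fall is by a factor of at least $3/2$. □
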